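\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{remark}[proposition]{Remark}

\def\RR{\mathbb{R}} \def\NN{\mathbb{N}} \def\EE{\mathbb{E}}
\def\cH{\mathcal{H}} \def\cL{\mathcal{L}} \def\cP{\mathcal{P}}
\def\cD{\mathcal{D}} \def\cG{\mathcal{G}} \def\cO{\mathcal{O}}
\def\cC{\mathcal{C}} \def\cJ{\mathcal{J}}
\def\muin{\mu_{\mathrm{in}}} \def\zb{\boldsymbol{z}}
\def\<{\langle} \def\>{\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Generic trainability and accuracy of neural networks]{Generic Trainability and Accuracy of Neural Networks:\\ Global Convergence without a Convergence Hypothesis}
\author{Claude}
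\date{Autonomous unpublished manuscript}

\begin{abstract}
The general theorems on the global optimality of wide neural networks trained by noiseless gradient descent assume that the training dynamics converges. Here we remove this hypothesis for generic initial conditions. For any bounded unit with a bounded Lipschitz gradient, any data distribution, and any smooth convex loss, we prove that the mean field flow drives the loss to its infimum from a dense $G_\delta$ set of initial distributions. This remains true if the law of the output weights is prescribed and only an arbitrarily small fraction of the units may vary. The proof uses topological degree to send small groups of interacting particles to prescribed places at prescribed times. We then bound the error of the network of width $n$ in two settings, each time for an open dense set of initial distributions. On a finite training set the error is smaller than every power of $n^{-1}$ after a time much longer than $\log n$. For the exact loss with radial basis functions of Sobolev type it falls below the Monte Carlo scale $n^{-1/2}$ by a power of $n$. The latter result also holds for the 3-spin model learned from Gaussian initial weights with a large fixed variance.
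\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Gradient descent routinely finds accurate neural networks, although the loss it minimizes is not convex in the parameters. An explanation was proposed in 2018 by Rotskoff and Vanden-Eijnden~\cite{RV}, and in parallel in~\cite{MMN,CB,SS}. The units of a wide network form a system of interacting particles, their distribution $\mu_t$ obeys a closed equation, and the loss is a convex functional of this distribution. Using formal asymptotic arguments, the authors of~\cite{RV} reach two conclusions. First, \emph{if} $\mu_t$ has a limit $\mu^*$ as $t\to\infty$, then $\mu^*$ is a global minimizer. Second, \emph{if} in addition the features have full support under $\mu^*$, then the error of the network with $n$ units is $o(n^{-\xi})$ for every $\xi<1$ at times much longer than $\log n$. Both hypotheses concern the outcome of the training, and neither can be read off from the initial condition.

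The first hypothesis has been hard to remove. It appears in the rigorous theorem of Chizat and Bach~\cite{CB} and in the multilayer theory of Nguyen and Pham~\cite{NP}. For ReLU networks, Wojtowytsch~\cite{W} replaces it with the convergence of the velocity potential. The recent theorems of Petit, Poon, and Peyr\'e~\cite{PPP} cover many more architectures, but still assume a limit in the 2-Wasserstein metric. The unconditional results we know of add noise to the dynamics~\cite{MMN}, treat special models or scalings such as the lazy regime~\cite{COB}, or start near a minimizer, as does the theorem of Chizat, Colombo, Colombo, and Fern\'andez-Real~\cite{CCCF} for positive densities of Sobolev regularity.

General results on the error at long times are conditional as well. Chen, Rotskoff, Bruna, and Vanden-Eijnden~\cite{CRBV} show that on a finite training set the fluctuations of size $n^{-1/2}$ vanish in time average. They send $n\to\infty$ first and assume that the flow converges fast enough. Glasgow and Bruna~\cite{GB} obtain bounds that are uniform in time, and at best of size $n^{-1/2}$, assuming that the mean field loss decays faster than $t^{-2}$.

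In this paper we make no assumption on the long time behavior of the flow. We study instead how the limiting loss depends on the initial distribution. This leads to two kinds of results:
\begin{enumerate}
\item Global convergence holds for generic initial distributions, in the sense of Baire. This requires no condition of Sard type, no analyticity or homogeneity of the unit, no finiteness of the data, and no existence of a minimizer.
\item In two settings the good initial distributions contain an open dense set, on which we prove that $\mu_t$ converges and that the error after training is below the Monte Carlo scale.
\end{enumerate}

\subsection{Problem set-up}

Let $\nu$ be a finite measure on $\Omega$, and let $\cH=L^2(\Omega,\nu)$, assumed separable, have inner product $\<\cdot,\cdot\>$ and norm $\|\cdot\|$. Following~\cite{RV}, we consider the networks
\begin{equation}\label{eq:net}
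 f^{(n)}=\frac1n\sum_{i=1}^n c_i\,\phi(z_i),\qquad \phi(z)=\hat\varphi(\cdot,z)\in\cH .
\end{equation}
Each particle $\theta_i=(c_i,z_i)\in D=\RR\times\hat D$ consists of a weight $c_i$ and a feature $z_i$. The examples to keep in mind are:
\begin{itemize}
\item \textbf{Radial basis functions}, for instance $\hat\varphi(x,z)=e^{-|x-z|^2}$ with $\hat D=\Omega$ a sphere.
\item \textbf{Sigmoid units}, $\hat\varphi(x,z)=(1+e^{-a\cdot x-b})^{-1}$, with $z=(a,b)$ on a sphere or unconstrained, and $\int|x|^4d\nu<\infty$.
\item \textbf{Deep units}, that is, smooth networks of fixed size with bounded inputs, whose parameters $z$ range over a closed manifold.
\end{itemize}
Given a loss $\cL$ on $\cH$, such as the quadratic loss $\cL[h]=\frac12\|h-f\|^2$ with target $f$, gradient descent (GD) is the flow
\begin{equation}\label{eq:gd}
 \dot\theta_i=-n\nabla_{\theta_i}\cL[f^{(n)}],\qquad \theta_i(0)\ \text{drawn independently from }\muin .
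\end{equation}
We write $f_t^{(n)}$ for the network at time $t$, and $f_t$ for its limit as $n\to\infty$. The smallest loss that networks can approach is
\[
 \ell_*=\inf\{\cL[h]:h\in\spn\phi(\hat D)\}.
\]
If the unit is discriminating, meaning that $\spn\phi(\hat D)$ is dense, then $\ell_*=0$ for the quadratic loss and every $f\in\cH$. We call $\muin$ \emph{trainable} if $\cL[f_t]\to\ell_*$ as $t\to\infty$. Our question is:
\begin{quote}
\emph{If nothing is assumed about the convergence of the flow, how large is the set of trainable distributions, and what error do they produce at finite $n$?}
\end{quote}

\subsection{Main results and organization}

Sec.~\ref{sec:form} contains our assumptions and the basic properties of the flow.

In Sec.~\ref{sec:global} we prove the main result, Proposition~\ref{th:main}. Fix a distribution $\bar\mu$ on $D$, a law $\alpha$ for the weights, and a fraction $\delta\in(0,1]$. We only ask that the weights have exponential moments. Then
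\begin{equation}\label{eq:intro1}
 \muin=(1-\delta)\bar\mu+\delta\sigma\quad\text{is trainable for a dense $G_\delta$ set of $\sigma$}
\end{equation}
among the distributions whose weights have law $\alpha$. This holds for the weak topology, for total variation, and for the $L^1$ topology on densities. With $\delta=1$, it says that a generic initial distribution is trainable. With $\alpha=\delta_0$, it says that any initial distribution becomes trainable when it is mixed with an arbitrarily small generic population of units of weight zero.

In Sec.~\ref{sec:error} we turn to the error for the quadratic loss. For a finite training set, Proposition~\ref{th:finite} shows that an open dense set of initial distributions gives
\begin{equation}\label{eq:intro2}
 \lim_{n\to\infty}n^{2\xi}\,\EE\|f^{(n)}_{a_n}-f\|^2=0\qquad\text{for every }\xi<\infty,\quad\text{if } a_n/\log n\to\infty .
\end{equation}
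In this setting, \eqref{eq:intro2} is the self-healing statement of~\cite{RV} without its two hypotheses and without the restriction $\xi<1$. For the exact loss, radial basis functions of Sobolev order $s$, and a generic smooth target, Proposition~\ref{th:sob} shows that an open dense set of bounded initial densities gives
\begin{equation}\label{eq:intro3}
 \EE\|f^{(n)}_t-f\|^2\le K\big(1+\min(t,n)\big)^{-1-\frac1{2s+2}}\qquad\text{for all }t\text{ and }n .
\end{equation}
Here both hypotheses of~\cite{RV} are obtained as conclusions.

In Sec.~\ref{sec:sgd} we transfer global convergence to stochastic gradient descent with any batch size. In Sec.~\ref{sec:example} we prove~\eqref{eq:intro3} for the 3-spin model and an explicit Gaussian initialization. Sec.~\ref{sec:conclu} concludes, and the Appendix treats well-posedness.

These results have two limitations. Statement~\eqref{eq:intro1} concerns Baire category, and does not decide whether a given distribution is trainable. Also, \eqref{eq:intro3} improves on the Monte Carlo value $n^{-1}$ of the squared error, but does not reach the value $n^{-2}$ predicted formally in~\cite{RV}.

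Several of our tools have precedents. Topological degree and homotopy are used in~\cite{CB,NP} to show that the flow preserves properties of the support of $\mu_t$. Those arguments give no lower bound on mass. We apply degree to the joint positions of many groups of positive mass, which act on the flow that carries them. The forward half of Lemma~\ref{th:particle} is a version of the escape mechanism of~\cite{RV,CB,PPP}. The ideas borrowed in later sections are credited where they are used.

\section{Functional formulation of the training dynamics}\label{sec:form}

\subsection{Units, losses, and initial distributions}

The following two assumptions are in force throughout.

\begin{assumption}[Unit]\label{as:unit}
The feature space $\hat D$ is either $\RR^N$ or a smooth compact submanifold of $\RR^N$ without boundary. The map $\phi:\hat D\to\cH$ is $C^1$, and both $\phi$ and $\nabla\phi$ are bounded by $B$ and $B$-Lipschitz.
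\end{assumption}

Distances are those of $\RR^N$, and $\nabla\phi(z)$ is viewed as an operator from $\RR^N$ to $\cH$ that vanishes on normal vectors. The Lipschitz bound on $\nabla\phi$ is not listed in~\cite{RV}; we need it for the uniqueness and stability of the flow. We write $U(y,\rho)=\{z\in\hat D:|z-y|<\rho\}$, and $dz$ for the volume measure on $\hat D$.

\begin{assumption}[Loss]\label{as:loss}
The loss $\cL:\cH\to[0,\infty)$ is convex, with a $\beta$-Lipschitz gradient.
\end{assumption}

Evaluating $\cL\ge0$ after a gradient step of size $1/\beta$ gives $\|\nabla\cL\|^2\le2\beta\cL$.

Let $\cP$ be the set of probability measures $\mu$ on $D$ such that $\int e^{b|c|}d\mu<\infty$ for all $b\in\NN$, which is the moment condition of~\cite{RV}. We give $\cP$ the metrizable topology of weak convergence together with convergence of these moments. The $z$-marginal of $\mu$ is denoted by $\hat\mu$.

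The letter $\alpha$ always denotes a probability measure on $\RR$ with all exponential moments, and $\cP_\alpha\subset\cP$ is the set of measures with $c$-marginal $\alpha$. On $\cP_\alpha$ the topology of $\cP$ is the weak topology. Being weakly closed, $\cP_\alpha$ is completely metrizable for this topology and complete for total variation. The measures in $\cP_\alpha$ that have a density with respect to $\alpha\otimes dz$ form a convex set $\cP^{\rm ac}_\alpha$, which is complete for total variation. It is weakly dense in $\cP_\alpha$, as one sees by spreading each $z$ uniformly over $U(z,\rho)$ and letting $\rho\to0$.

\subsection{Mean field flow and Law of Large Numbers}\label{sec:lln}

The mean field flow started from $\mu_0\in\cP$ is given by the characteristics $\Theta_t=(C_t,Z_t)$, with $\Theta_0(\theta)=\theta$ and
\begin{equation}\label{eq:char}
 \dot C_t=-\hat V_t(Z_t),\qquad \dot Z_t=-C_t\nabla\hat V_t(Z_t),
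\end{equation}
where
\begin{equation}\label{eq:field}
 \mu_t=(\Theta_t)_\#\mu_0,\qquad f_t=\int c\,\phi(z)\,d\mu_t,\qquad r_t=\nabla\cL[f_t],\qquad \hat V_t(z)=\<r_t,\phi(z)\> .
\end{equation}
We set $\ell_t=\cL[f_t]$, so that $\ell_t\ge\ell_*$. The GD flow~\eqref{eq:gd} is the special case in which $\mu_0$ is the empirical distribution $\mu_0^{(n)}=n^{-1}\sum_i\delta_{\theta_i(0)}$, and a superscript $(n)$ refers to this case. The next statement is of a standard type (compare~\cite{MMN,CB,PPP}) and is proved in the Appendix.

\begin{proposition}[Well-posedness and continuity]\label{th:wp}
For every $\mu_0\in\cP$, the system \eqref{eq:char}--\eqref{eq:field} has a unique global solution with $f_t$ continuous in $t$. If $\ell_0\le E$, there is $K=K(T,E,B,\beta)$ such that, for $t\le T$ and $|c|,|c'|\le b$,
\begin{equation}\label{eq:lip}
 |\Theta_t(\theta)-\theta|\le K(1+b),\qquad |\Theta_t(\theta)-\Theta_t(\theta')|\le e^{K(1+b)}|\theta-\theta'| .
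\end{equation}
Moreover $f_t$ and $\Theta_t(\theta)$ depend continuously on $\mu_0\in\cP$, uniformly for $t\le T$ and $|c|\le b$, and $\mu_0\mapsto\mu_t$ is continuous from $\cP$ to $\cP$. For the quadratic loss, these continuity properties hold jointly in $(\mu_0,f)$.
\end{proposition}

Since $\mu_0^{(n)}\to\muin$ in $\cP$ almost surely, we obtain the Law of Large Numbers (LLN): almost surely, $f^{(n)}_t\to f_t$ uniformly on bounded time intervals.

Call a sequence of events \emph{negligible} if its probability is $O(n^{-k})$ for every $k$. We will use that
\begin{equation}\label{eq:negl}
 \{\mu_0^{(n)}\notin\cO\}\ \text{is negligible for every neighborhood $\cO$ of $\muin$ in $\cP$.}
\end{equation}
Indeed, $\cO$ contains a set defined by finitely many inequalities $|\int\chi\,d(\mu-\muin)|<\eta$, in which each $\chi$ has moments of all orders under $\muin$. The moment of order $2k$ of such a centered empirical mean is $O(n^{-k})$, and Markov's inequality gives~\eqref{eq:negl}. A negligible event contributes $O(n^{-k})$ to $\EE\ell_t^{(n)}$, for every $k$ and uniformly in $t$. This follows from the Cauchy--Schwarz inequality, because the loss decreases along the flow and $\EE(\ell_0^{(n)})^2$ is bounded in $n$.

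\subsection{Dissipation of the loss}

Define
\[
 \cD_t=\int|\dot\Theta_t|^2d\mu_0=\int\big(\hat V_t^2+c^2|\nabla\hat V_t|^2\big)d\mu_t,\qquad
 m_t=1+\int c^2d\mu_t,\qquad q_t=\sqrt{m_t\cD_t}.
\]
The chain rule and Minkowski's inequality give
\begin{equation}\label{eq:diss}
 \dot\ell_t=-\cD_t,\qquad \sqrt{m_t}\le\sqrt{m_{t'}}+\int_{t'}^t\sqrt{\cD_u}\,du\quad(t'\le t).
\end{equation}
In particular $\sqrt{m_t}\le\sqrt{m_0}+\sqrt{t\ell_0}$, so that
\begin{equation}\label{eq:mom}
 m_t\le2E(1+t)\qquad\text{if }\ell_0\le E\text{ and }m_0\le E .
\end{equation}
By the Cauchy--Schwarz inequality, $\|\dot f_t\|\le B\int(|\dot C_t|+|C_t||\dot Z_t|)\,d\mu_0\le Bq_t$. Hence $r_t$ is locally Lipschitz in $t$, and
\begin{equation}\label{eq:speed}
 \sup_z|\partial_t\hat V_t(z)|\le Gq_t\quad\text{for a.e. }t,\qquad G=\beta B^2 .
\end{equation}
The same inequality gives
\begin{equation}\label{eq:virial}
 |\<r_t,f_t\>|=\Big|\int c\,\hat V_t(z)\,d\mu_t\Big|\le q_t .
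\end{equation}

\section{Global convergence of gradient descent}\label{sec:global}

If the loss stays above $\ell_*$, then $\hat V_t$ is far from zero somewhere, and particles located there dissipate the loss. The obstacle is that this region may keep moving, and may carry almost no mass at late times. We first show that a very small supply of particles, delivered at suitable times, is enough. We then show that this supply can be encoded in the initial condition.

\subsection{Motion of a single particle}

Fix a time window $I=[T-S,T+S]\subset[0,\infty)$ and set $\omega=G\int_Iq_t\,dt$. Along a characteristic let $v(t)=\hat V_t(Z_t)$. This function is locally Lipschitz, and by~\eqref{eq:char} and~\eqref{eq:speed},
\begin{equation}\label{eq:Cv}
 \dot C_t=-v,\qquad \dot v=-C_t|\nabla\hat V_t(Z_t)|^2+e(t),\qquad \int_I|e(t)|\,dt\le\omega .
\end{equation}
We claim that $|v(t)|\ge|v(T)|-\omega$ throughout at least one of the two halves of $I$. There is nothing to prove if $|v(T)|\le\omega$. Since~\eqref{eq:Cv} is unchanged when $C$, $v$, and $e$ all change sign, we may assume that $v(T)>\omega$.

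Suppose that $C_T\le0$. If $t\in[T,T+S]$ and $v\ge0$ on $[T,t]$, then $C\le0$ on this interval. Thus $\dot v\ge e$ there, and $v(t)\ge v(T)-\omega>0$. It follows that $v$ has no first zero in $[T,T+S]$, and the bound holds on this half of $I$.

Suppose that $C_T>0$. If $t\in[T-S,T]$ and $v\ge0$ on $[t,T]$, then $C\ge C_T>0$ on this interval. Thus $\dot v\le e$ there, and again $v(t)\ge v(T)-\omega>0$. It follows that $v$ has no last zero in $[T-S,T]$, and the bound holds on this half. Since $\dot C_t=-v$, we have proved:

\begin{lemma}[Dissipation by one particle]\label{th:particle}
Every characteristic, whatever the sign and size of its weight, satisfies
\[
 \int_{T-S}^{T+S}|\dot\Theta_t|^2dt\ \ge\ S\Big(|\hat V_T(Z_T)|-G\int_{T-S}^{T+S}q_t\,dt\Big)_+^2 .
\]
\end{lemma}

Looking both forward and backward in time will spare us from controlling the weights.

\subsection{A small supply of particles forces the loss to descend}\label{sec:descent}

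Fix $\epsilon,\delta\in(0,1]$, a number $E\ge1$, and a network for comparison,
\begin{equation}\label{eq:fbar}
 \bar f=\sum_{j=1}^J\gamma_j\phi(y_j),\qquad \Gamma=\sum_{j=1}^J|\gamma_j|,
\end{equation}
with $J\ge1$, distinct points $y_j$, and $\gamma_j\ne0$. Take $\rho>0$ so small that the sets $U(y_j,\rho)$ are disjoint and $B\sqrt{2\beta E}\,\rho\le\epsilon/(4\Gamma)$. Set
\begin{equation}\label{eq:param}
 \eta=\frac{\epsilon}{4(1+2\Gamma G)},\qquad S=1+\frac{16\Gamma^2E}{\delta\epsilon^2},\qquad
 k_*=\Big\lceil e^{12E^2S^2/\eta^2}\Big\rceil,\qquad h=\sum_{k=1}^{k_*}\frac1k .
\end{equation}
We divide $[0,T_*]$, where $T_*=2k_*S$, into the windows $I_k=[(2k-2)S,2kS]$ with midpoints $T_k=(2k-1)S$. None of these quantities depends on the flow.

Consider a flow with $\ell_0\le E$ and $m_0\le E$ that satisfies
\begin{equation}\label{eq:supply}
 \hat\mu_{T_k}\big(U(y_j,\rho)\big)\ge\frac{\delta}{4kh}\,\frac{|\gamma_j|}{\Gamma}\qquad\text{for all }k\le k_*,\ j\le J .
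\end{equation}
The right hand sides add up to $\delta/4$. We show by contradiction that $\ell_{T_*}<\cL[\bar f]+\epsilon$. If this fails, then the monotonicity of $\ell_t$, the convexity of $\cL$, and~\eqref{eq:virial} give
\begin{equation}\label{eq:convex}
 \epsilon\le\<r_t,f_t-\bar f\>\le q_t+\sum_j|\gamma_j|\,|\hat V_t(y_j)|\qquad\text{for all }t\le T_* .
\end{equation}
Let $E_k=\int_{I_k}\cD_t\,dt$ be the decrease of the loss during $I_k$. We distinguish two kinds of windows.

\smallskip
\emph{Fast windows: $\int_{I_k}q_t\,dt>\eta$.} By~\eqref{eq:mom} we have $m_t\le6EkS$ on $I_k$. The Cauchy--Schwarz inequality then gives $\eta^2\le12EkS^2E_k$. Since $h>\log k_*\ge12E^2S^2/\eta^2$, we obtain
\[
 E_k>\frac{E}{kh}.
\]

\emph{Slow windows: $\int_{I_k}q_t\,dt\le\eta$.} Some $t\in I_k$ has $q_t\le\eta$. Using~\eqref{eq:convex} at that time, and~\eqref{eq:speed} to pass from $t$ to $T_k$, we get
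\begin{equation}\label{eq:avg}
 \sum_j|\gamma_j|\,|\hat V_{T_k}(y_j)|\ge\epsilon-\eta-\Gamma G\eta .
\end{equation}
Since $\|r_{T_k}\|\le\sqrt{2\beta E}$, our choice of $\rho$ gives $|\hat V_{T_k}(z)-\hat V_{T_k}(y_j)|\le\epsilon/(4\Gamma)$ for $z\in U(y_j,\rho)$. By Lemma~\ref{th:particle}, every characteristic with $Z_{T_k}\in U(y_j,\rho)$ therefore has
\[
 \int_{I_k}|\dot\Theta_t|^2dt\ge S(v_j)_+^2,\qquad v_j=|\hat V_{T_k}(y_j)|-\frac{\epsilon}{4\Gamma}-G\eta .
\]
By~\eqref{eq:avg} and the definition of $\eta$,
\[
 \sum_j\frac{|\gamma_j|}{\Gamma}\,v_j\ge\frac1\Gamma\Big(\epsilon-(1+2\Gamma G)\eta-\frac\epsilon4\Big)=\frac{\epsilon}{2\Gamma}.
\]
The sets $U(y_j,\rho)$ are disjoint, so~\eqref{eq:supply}, Jensen's inequality, and the definition of $S$ yield
\[
 E_k\ge\frac{\delta S}{4kh}\sum_j\frac{|\gamma_j|}{\Gamma}(v_j)_+^2\ge\frac{\delta S\epsilon^2}{16\Gamma^2kh}>\frac{E}{kh}.
\]

Both kinds of windows obey the same bound. Summing it over $k$ gives $\ell_0-\ell_{T_*}>E$, which is impossible. We record the conclusion:

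\begin{proposition}[Descent of the loss]\label{th:descent}
Every flow with $\ell_0\le E$ and $m_0\le E$ that satisfies~\eqref{eq:supply} has $\ell_{T_*}<\cL[\bar f]+\epsilon$.
\end{proposition}

The argument allows the second moment of the weights to grow linearly in time. This growth makes the $k$th fast window cheaper by a factor $1/k$, and the divergence of the harmonic series compensates for it.

\subsection{Steering the particles through the initial condition}\label{sec:steer}

Fix $\bar\mu\in\cP$, $\alpha$, and $\delta\in(0,1]$, and write
\[
 \mu^\sigma=(1-\delta)\bar\mu+\delta\sigma,\qquad\sigma\in\cP_\alpha .
\]
All these measures have the same $c$-marginal. Since $\|f_0\|\le B\int|c|\,d\mu_0$ and $\cL$ is bounded on bounded sets, there is one number $E$ such that $\ell_0\le E$ and $m_0\le E$ for all of them.

Suppose that we are given $\rho>0$ and finitely many requests $(t_l,y_l,w_l)$, each asking that a mass $w_l>0$ be in $U(y_l,\rho)$ at time $t_l$. Assume that $w=\sum_lw_l\le\delta/2$. Moving the mass assigned to one request changes the flow, and with it the outcome of every other request, so all of them must be met together.

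Let $K$ be the constant in~\eqref{eq:lip} for $T=\max_lt_l$. Choose $b$ with $\alpha([-b,b])\ge\frac12$. Partition $[-b,b]$ into finitely many intervals $A_i$ of length less than $\rho e^{-K(1+b)}$, and pick points $c_i\in A_i$ and $z_\circ\in\hat D$. Let $\mathcal M$ be the product of copies of $\hat D$ indexed by the pairs $(l,i)$. To $\zb=(z_{li})\in\mathcal M$ we associate
\[
 \sigma_{\zb}=\sum_{l,i}\frac{w_l}{w}\;\alpha|_{A_i}\otimes\delta_{z_{li}}+\alpha|_{\{|c|>b\}}\otimes\delta_{z_\circ}\ \in\cP_\alpha .
\]
Let $(C^{\zb}_t,Z^{\zb}_t)$ be the characteristics of the full interacting flow started from $\mu^{\sigma_{\zb}}$, and define
\[
 \Psi_u:\mathcal M\to\mathcal M,\qquad \Psi_u(\zb)=\big(Z^{\zb}_{ut_l}(c_i,z_{li})\big)_{l,i},\qquad u\in[0,1].
\]
The map $\zb\mapsto\mu^{\sigma_{\zb}}$ is continuous into $\cP$. By Proposition~\ref{th:wp}, $\Psi_u(\zb)$ is thus jointly continuous in $(u,\zb)$. Also, $\Psi_0$ is the identity.

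We claim that $\Psi_1$ is onto. If $\hat D$ is a closed manifold, so is $\mathcal M$. Being homotopic to the identity, $\Psi_1$ maps each component of $\mathcal M$ to itself with degree $1$ modulo $2$, whereas a map that omits a point has degree $0$ \cite[Ch.~5]{Hirsch}. If $\hat D=\RR^N$, then $\zb-\Psi_1(\zb)$ is bounded by~\eqref{eq:lip}. For any $\boldsymbol y\in\mathcal M$, Brouwer's theorem then gives a fixed point of $\zb\mapsto\boldsymbol y+\zb-\Psi_1(\zb)$, which solves $\Psi_1(\zb)=\boldsymbol y$.

We may therefore choose $\zb$ such that $Z^{\zb}_{t_l}(c_i,z_{li})=y_l$ for all $l$ and $i$. By~\eqref{eq:lip}, $Z^{\zb}_{t_l}(c,z_{li})\in U(y_l,\rho)$ for every $c\in A_i$. The mass in $U(y_l,\rho)$ at time $t_l$ is then at least $\delta(w_l/w)\,\alpha([-b,b])\ge w_l$. This proves:

\begin{proposition}[Steering]\label{th:steer}
For any $\rho>0$ and any finite list $(t_l,y_l,w_l)\in[0,\infty)\times\hat D\times(0,\infty)$ with $\sum_lw_l\le\delta/2$, there is $\sigma\in\cP_\alpha$ such that the flow started from $\mu^\sigma$ satisfies
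\[
 \hat\mu_{t_l}\big(U(y_l,\rho)\big)\ge w_l\qquad\text{for every }l .
\]
\end{proposition}

In particular the requests~\eqref{eq:supply} can be met. Together with Proposition~\ref{th:descent} and the values in~\eqref{eq:param}, this gives:

\begin{proposition}[Any accuracy from any fraction of the units]\label{th:eps}
For every $\epsilon\in(0,1]$ and every $\bar f$ as in~\eqref{eq:fbar}, there is $\sigma\in\cP_\alpha$ such that the flow started from $\mu^\sigma$ satisfies
\[
 \ell_t<\cL[\bar f]+\epsilon\qquad\text{for all }t\ge\exp\big(K\delta^{-2}\epsilon^{-6}\big),
\]
where $K$ depends only on $B$, $\beta$, $E$, and $\Gamma$.
\end{proposition}

\subsection{Long time behavior---generic global convergence}\label{sec:generic}

Let us call a set $\cO\subset\cP$ \emph{accessible} if it is open and if, for every choice of $\bar\mu$, $\alpha$, and $\delta$, it contains $(1-\delta)\bar\mu+\delta\sigma$ for some $\sigma\in\cP_\alpha$.

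Let $\cO$ be accessible, and let $\cC$ be a convex and weakly dense subset of $\cP_\alpha$. For $\sigma\in\cC$, $u\in(0,1)$, and $\tau\in\cP_\alpha$ we have
\[
 \mu^{(1-u)\sigma+u\tau}=(1-u\delta)\tilde\mu+u\delta\,\tau,
\]
where $\tilde\mu\in\cP$ does not depend on $\tau$. The set of $\tau$ for which this measure lies in $\cO$ is weakly open and nonempty, so it contains some $\tau\in\cC$. Then $(1-u)\sigma+u\tau$ belongs to $\cC$ and is within $2u$ of $\sigma$ in total variation. Since $u$ is arbitrary, we obtain:

\begin{lemma}\label{th:dense}
If $\cO$ is accessible and $\cC\subset\cP_\alpha$ is convex and weakly dense, then $\{\sigma\in\cC:\mu^\sigma\in\cO\}$ is open and dense in $\cC$, both for the weak topology and for total variation.
\end{lemma}

We apply this to the sets
\[
 \cG_\epsilon=\{\mu_0\in\cP:\ \ell_t<\ell_*+\epsilon\text{ for some }t\},\qquad\epsilon>0 .
\]
They are open by Proposition~\ref{th:wp}. They are accessible by Proposition~\ref{th:eps}, because $\cL[\bar f]$ can be taken arbitrarily close to $\ell_*$. As $\ell_t$ is nonincreasing, the trainable distributions are exactly the elements of $\bigcap_{k\ge1}\cG_{1/k}$. Baire's theorem now applies, with $\cC=\cP_\alpha$ or $\cC=\cP^{\rm ac}_\alpha$.

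To pass to finite width, let $\muin$ be trainable. For $t\ge T$ we have $\ell_*\le\ell^{(n)}_t\le\ell^{(n)}_T$. By the LLN, $\ell_T^{(n)}\to\ell_T$ almost surely, and $\ell_T$ is as close to $\ell_*$ as we wish. We arrive at our main result.

\begin{proposition}[Generic global convergence]\label{th:main}
Let Assumptions~\ref{as:unit} and~\ref{as:loss} hold, and fix any $\bar\mu\in\cP$, $\alpha$, and $\delta\in(0,1]$. The set of $\sigma$ for which the flow started from $\muin=(1-\delta)\bar\mu+\delta\sigma$ satisfies
\[
 \lim_{t\to\infty}\cL[f_t]=\ell_*
\]
is a dense $G_\delta$ in each of the following spaces: $\cP_\alpha$ with the weak topology, $\cP_\alpha$ with total variation, and $\cP_\alpha^{\rm ac}$ with total variation. For every such $\sigma$, almost surely,
\[
 \cL[f^{(n)}_t]\to\ell_*\qquad\text{as $n\to\infty$ and $t\to\infty$, jointly or in either order.}
\]
In particular, for the quadratic loss, a discriminating unit, and any target $f\in L^2(\Omega,\nu)$, both $f_t$ and $f_t^{(n)}$ converge to $f$.
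\end{proposition}

\begin{remark}
The generic set depends on the target, but one distribution can serve a generic set of targets. Consider the quadratic loss with a discriminating unit, and intersect the generic sets associated with a countable dense family of targets. For $\sigma$ in this intersection, $\{f\in\cH:\ell_t\to0\}$ is dense, and it is a $G_\delta$ by the last assertion of Proposition~\ref{th:wp}.
\end{remark}

\section{Scaling of the error with the width}\label{sec:error}

From now on the loss is quadratic, so that $r_t=f_t-f$. We describe two settings in which a single accessible set suffices for convergence with a rate.

\subsection{Finite training sets}

\begin{assumption}[Finite rank]\label{as:rank}
The space $\cH_0=\spn\phi(\hat D)$ has finite dimension $J_0\ge1$, and $f\in\cH_0$.
\end{assumption}

This covers a discriminating unit on any finite training set with any labels. It also covers units that are polynomials of bounded degree in $x$, with a representable target.

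Choose points $y'_1,\dots,y'_{J_0}$ whose units form a basis of $\cH_0$. There is $\lambda>0$ such that $\max_j|\<r,\phi(y_j')\>|\ge2\lambda\|r\|$ for all $r\in\cH_0$. Set $\rho'=\lambda/(2B)$. Since $r_t\in\cH_0$, at each time there is an index $j$ such that
\begin{equation}\label{eq:frame}
 |\hat V_t|\ge\lambda\|r_t\|\quad\text{on }U(y'_j,2\rho').
\end{equation}
For $T,a>0$ let $\cO_{T,a}$ be the set of $\mu_0\in\cP$ such that
\[
 \ell_T<\tfrac12(a\lambda\rho')^2\qquad\text{and}\qquad\hat\mu_T\big(U(y_j',\rho')\big)>2a\quad\text{for all }j\le J_0 .
\]
This set is open, by Proposition~\ref{th:wp} and the lower semicontinuity of the mass of an open set.

The union $\cO$ of the sets $\cO_{T,a}$ is accessible. Indeed, given $\bar\mu$, $\alpha$, and $\delta$, take $a=\delta/(12J_0)$, and choose $\bar f$ and $\epsilon$ with $\cL[\bar f]+\epsilon\le\frac12(a\lambda\rho')^2$. To the requests~\eqref{eq:supply} add the requests $(T_*,y_j',3a)$ for $j\le J_0$. The total mass is $\delta/2$. Proposition~\ref{th:steer}, with radius $\min(\rho,\rho')$, and Proposition~\ref{th:descent} then give $\sigma$ with $\mu^\sigma\in\cO_{T_*,a}$.

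On $\cO_{T,a}$ we can use the familiar trapping argument based on a local Polyak--\L ojasiewicz inequality (see e.g.~\cite{OS}). Set $\Lambda(t)=\int_T^t\sqrt{\cD_u}\,du$, which bounds the $L^2(\mu_0)$ norm of $\Theta_t-\Theta_T$. As long as $\Lambda(t)\le\rho'\sqrt a$, Chebyshev's inequality shows that the particles with $|Z_t-Z_T|>\rho'$ have mass at most $a$. Each set $U(y'_j,2\rho')$ then carries mass at least $a$, and~\eqref{eq:frame} gives
\[
 \cD_t\ge\kappa\ell_t,\qquad\kappa=2a\lambda^2 .
\]
During this time $\sqrt{\cD_t}\le-\dot\ell_t/\sqrt{\kappa\ell_t}$, unless $\ell_t=0$, in which case the flow is at rest. Hence $\Lambda(t)\le2\sqrt{\ell_T/\kappa}<\rho'\sqrt a$. The threshold is therefore never reached, and $\ell_t\le\ell_Te^{-\kappa(t-T)}$ for all $t\ge T$. Since $\Lambda(\infty)<\infty$, the maps $\Theta_t-\Theta_0$ converge in $L^2(\mu_0)$, and so $\mu_t$ converges.

If $\muin\in\cO_{T,a}$, then by~\eqref{eq:negl}, outside a negligible event, $\mu_0^{(n)}\in\cO_{T,a}$ and $\ell_0^{(n)}<\ell_0+1$. The same rate thus holds at finite $n$. With Lemma~\ref{th:dense}, this gives:

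\begin{proposition}[Error on a finite training set]\label{th:finite}
Let Assumption~\ref{as:rank} hold. For $\sigma$ in an open dense subset of any of the three spaces in Proposition~\ref{th:main}, the flow started from $\muin=(1-\delta)\bar\mu+\delta\sigma$ converges to a global minimizer. Moreover, there are $K,\kappa>0$ independent of $n$ such that, outside a negligible event,
\[
 \|f^{(n)}_t-f\|^2\le Ke^{-\kappa t}\qquad\text{for all }t\ge0 .
\]
Consequently $\EE\|f_t^{(n)}-f\|^2\le Ke^{-\kappa t}+O(n^{-k})$ for every $k$, uniformly in $t$, and \eqref{eq:intro2} holds.
\end{proposition}

\subsection{The exact loss with radial basis functions}\label{sec:sob}

We next consider a problem of infinite rank. Let $\Omega=\hat D$ be a closed manifold of dimension $d\ge1$. Let $(e_j)$ be an orthonormal basis of $L^2(dz)$ with $-\Delta e_j=\lambda_je_j$, and let $\|\cdot\|_u$ be the norm of the Sobolev space $H^u$, defined with the weights $(1+\lambda_j)^u$.

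\begin{assumption}[Sobolev unit and regular target]\label{as:sob}
The measure $\nu$ has a smooth positive density $p$. The unit is $\hat\varphi(x,z)=\sum_j\hat\varphi_je_j(x)e_j(z)$, where $|\hat\varphi_j|(1+\lambda_j)^{s/2}$ is bounded above and away from zero for some $s>d/2+2$. The target is $f=\int\hat\varphi(\cdot,z)g(z)\,dz$, where $g$ is smooth and $g^2+|\nabla g|^2>0$ everywhere.
\end{assumption}

The Mat\'ern kernels, for which $\hat\varphi_j=(1+\lambda_j)^{-s/2}$, are the main example. The operator $\Phi$ with kernel $\hat\varphi$ is symmetric, commutes with $\Delta$, and is an isomorphism from $H^u$ to $H^{u+s}$ for every $u$. The function $g=\Phi^{-1}f$ may change sign. We only ask that $0$ be a regular value of $g$, which by Sard's theorem holds for an open dense set of smooth targets. Since $H^s$ embeds in a H\"older space $C^{2,\zeta}$, the map $\phi(z)=\Phi\delta_z$ is $C^2$, and Assumption~\ref{as:unit} holds.

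Our aim is to show that near the minimum the flow expands volume on average. The use of entropy to prove decay along a noiseless flow appears in the work of Lin and Rigollet~\cite{LR} on uniform targets. The use of the joint density of all $n$ particles comes from the analysis of Stein variational gradient descent by Banerjee, Balasubramanian, and Ghosal~\cite{BBG}.

\medskip
\paragraph{\emph{The mean Laplacian of the potential}}
Take any $\mu\in\cP$, and define $r$, $\hat V$, $\ell$, and $q$ as in Sec.~\ref{sec:form}. In this paragraph the positive constants $K$ and $\kappa$ depend only on the manifold, $\hat\varphi$, $\nu$, and $f$, and may change from line to line. The finite measure $\gamma=\int_\RR c\,\mu(dc,\cdot)$ belongs to $H^{2-s}$. Therefore
\[
 r=\Phi(\gamma-g)\in H^2,\qquad \hat V=\Phi(pr)\in H^{s+2}.
\]
Write $X=\|r\|_0$ and $Y=\|r\|_1$, so that $X\le Y$ and $X^2$ is comparable to $\ell$.

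Given a smooth function $\psi$, define a vector field $\upsilon$ and functions $b$ and $W$ by
\[
 \upsilon=-\frac{\psi\,\nabla g}{g^2+|\nabla g|^2},\qquad b=\frac{\psi\,g}{g^2+|\nabla g|^2}+\dv\upsilon,\qquad W=b\hat V+\upsilon\cdot\nabla\hat V .
\]
Then $bg-\dv(g\upsilon)=\psi$, and an integration by parts gives
\[
 \int\psi\hat V\,dz=\int Wg\,dz=\int W\,d\gamma-\int W\,(d\gamma-g\,dz).
\]
The first term on the right is bounded in absolute value by
\[
 \|b\|_{L^\infty}\int|c||\hat V|\,d\mu+\|\upsilon\|_{L^\infty}\int|c||\nabla\hat V|\,d\mu\le K\|\psi\|_{s+1}\,q .
\]
Since $H^s$ is an algebra, the second is bounded by
\[
 \|W\|_s\|\gamma-g\|_{-s}\le K\|\psi\|_{s+1}\|\hat V\|_{s+1}X\le K\|\psi\|_{s+1}XY .
\]
By duality, and because multiplication by $1/p$ is bounded on every $H^u$,
\begin{equation}\label{eq:weak}
 \|r\|_{-2s-1}\le K\|\hat V\|_{-s-1}\le K(q+XY).
\end{equation}
Interpolation gives $X^{2s+2}\le Y^{2s+1}\|r\|_{-2s-1}\le K(q+Y^2)^{(2s+3)/2}$, and hence
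\begin{equation}\label{eq:interp}
 q+Y^2\ge\kappa\,\ell^{1-\vartheta},\qquad\vartheta=\frac1{2s+3}.
\end{equation}

Now let $\Sigma[\mu]=\int c\,\Delta\hat V(z)\,d\mu$. Since $\Phi$ is symmetric and commutes with $\Delta$, and $\Phi\gamma=r+\Phi g$,
\[
 \Sigma[\mu]=\int\Delta(pr)\,\Phi\gamma\,dz=-\int p|\nabla r|^2dz-\int r\,\nabla p\cdot\nabla r\,dz+\int\hat V\Delta g\,dz .
\]
We bound the last term by~\eqref{eq:weak}, and the products $XY$ by Young's inequality. This gives $\Sigma[\mu]\le-\kappa Y^2+K\ell+Kq$. By~\eqref{eq:interp} we may replace $Y^2$ by $\ell^{1-\vartheta}$, at the price of changing the constants. For small $\ell$ this power absorbs the term $K\ell$. We have shown:

\begin{lemma}\label{th:lap}
Under Assumption~\ref{as:sob} there are $\epsilon_1,\kappa_1,K_1>0$ such that every $\mu\in\cP$ with $\ell\le\epsilon_1$ satisfies $\Sigma[\mu]\le-\kappa_1\ell^{1-\vartheta}+K_1q$.
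\end{lemma}

\paragraph{\emph{Volume in the space of $n$ particles}}
Set $K_2=2(1+dB^2+K_1)$, and fix $\epsilon_0\in(0,\epsilon_1]$ such that
\begin{equation}\label{eq:eps0}
 K_2\,\epsilon_0^\vartheta/\vartheta\le\kappa_1/2 .
\end{equation}
This threshold does not depend on the initial distribution. Let $\muin\in\cG_{\epsilon_0}$ have a density bounded by $R$ with respect to $dc\,dz$, and choose $T$ with $\ell_T<\epsilon_0$. Below, $K'$ denotes constants that may depend on $\muin$ and $T$, but not on $n$ or $t$.

The flow~\eqref{eq:gd} on $D^n$ is injective and $C^1$. Let $\cJ_t>0$ be its Jacobian determinant. The divergence of its vector field is $-\Delta(n\cL)$, where the Laplacian acts on all the parameters, and
\[
 \Delta(n\cL)=\sum_ic_i\Delta\hat V(z_i)+\frac1n\sum_i\Big(\|\phi(z_i)\|^2+c_i^2\|\nabla\phi(z_i)\|_{\rm HS}^2\Big)\le n\Sigma[\mu^{(n)}]+dB^2m^{(n)} .
\]
We will use Liouville's formula at the time $t=n$, where it gives
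\begin{equation}\label{eq:liou}
 -\frac1n\log\cJ_n\le\int_0^n\Sigma[\mu_t^{(n)}]\,dt+dB^2\sup_{t\le n}m_t^{(n)} .
\end{equation}
On the other hand, let $\pi(c,z)$ be the probability density on $D$ proportional to $e^{-c^2}$. A change of variables gives $\EE\big[\cJ_n\prod_i\pi(\theta_i(n))\big]\le R^n$. By Markov's inequality, with probability at least $1-e^{-n}$,
\begin{equation}\label{eq:markov}
 \frac1n\log\cJ_n\le K'+m_n^{(n)} .
\end{equation}

By~\eqref{eq:negl}, outside a negligible event we have~\eqref{eq:markov}, $\ell_T^{(n)}<\epsilon_0$, and $\ell_0^{(n)}+m_0^{(n)}\le K'$. We work on this event, with $n>T$. On $[0,T]$, both $m_t^{(n)}$ and $|\Sigma[\mu_t^{(n)}]|$ are at most $K'$, by~\eqref{eq:mom} and the boundedness of $\Delta\phi$. Define
\[
 I=\int_T^n(\ell_t^{(n)})^{1-\vartheta}dt,\qquad\Lambda=\int_T^n\sqrt{\cD^{(n)}_t}\,dt .
\]
By~\eqref{eq:diss}, both $\sup_{t\le n}m^{(n)}_t$ and $\int_T^nq_t^{(n)}dt$ are at most $K'+2\Lambda^2$. Combining \eqref{eq:liou}, \eqref{eq:markov}, and Lemma~\ref{th:lap}, we find
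\[
 \kappa_1I\le K'+K_2\Lambda^2 .
\]
The Cauchy--Schwarz inequality, over the times at which the loss is positive, gives
\[
 \Lambda^2\le I\int_T^n\cD^{(n)}_t\,(\ell^{(n)}_t)^{\vartheta-1}dt\le I\,\epsilon_0^\vartheta/\vartheta .
\]
By~\eqref{eq:eps0} we conclude that $I\le K'$. Since the loss is nonincreasing, $(t-T)(\ell_t^{(n)})^{1-\vartheta}\le K'$ for $T\le t\le n$. As $(1-\vartheta)^{-1}=1+\frac1{2s+2}$, it follows that
\begin{equation}\label{eq:rate}
 \ell_t^{(n)}\le K'\big(1+\min(t,n)\big)^{-1-\frac1{2s+2}}\qquad\text{for all }t\ge0 .
\end{equation}
The negligible event adds $O(n^{-2})$ to the expectation, so~\eqref{eq:intro3} holds.

Letting $n\to\infty$ in~\eqref{eq:rate} and using the LLN, we get $\ell_t\le K'(1+t)^{-1-\frac1{2s+2}}$. Consequently
\[
 \int_1^\infty\sqrt{\cD_t}\,dt\le\sum_{j\ge0}\sqrt{2^j\ell_{2^j}}<\infty,
\]
and $\mu_t$ converges in the 2-Wasserstein metric to some $\mu^*$ with zero loss. Since $\Phi$ is injective, $\int_\RR c\,\mu^*(dc,dz)=g\,dz$. The set $\{g\ne0\}$ is dense, so $\supp\hat\mu^*=\hat D$.

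Finally, suppose that $\alpha$ has a bounded density. The elements of $\cP_\alpha$ with a bounded density form a convex set, which is weakly dense by the spreading argument of Sec.~\ref{sec:form}. Lemma~\ref{th:dense} applies to this set and $\cG_{\epsilon_0}$. Altogether we have:

\begin{proposition}[Error below the Monte Carlo scale]\label{th:sob}
Under Assumption~\ref{as:sob} there is $\epsilon_0>0$ such that the following holds for every $\muin\in\cG_{\epsilon_0}$ with a bounded density. The flow $\mu_t$ converges in the 2-Wasserstein metric to a global minimizer $\mu^*$ with $\supp\hat\mu^*=\hat D$, the bound~\eqref{eq:rate} holds outside a negligible event, and~\eqref{eq:intro3} holds. If $\alpha$ has a bounded density, these $\muin$ form an open dense subset of the bounded densities in $\cP_\alpha$, both weakly and in $L^1$.
\end{proposition}

Unlike the threshold in the local theorem of~\cite{CCCF}, which concerns a related model, $\epsilon_0$ does not depend on any norm of the initial density. This is what lets us combine it with steering, which gives no useful control of such norms.

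\section{Training by stochastic gradient descent}\label{sec:sgd}

Suppose that $\nu$ is a probability measure, that $f$ is bounded, and that $\hat\varphi(x,\cdot)$ and its gradient are bounded and Lipschitz uniformly in $x$. Suppose also that $c$ is bounded under $\muin$. Online stochastic gradient descent (SGD) with step $\Delta t\le1$ and batch size $P$ is
\[
 \theta_i^{k+1}=\exp_{\theta_i^k}\Big(-\frac{\Delta t}{P}\sum_{l=1}^P\big(f^{(n),k}-f\big)(x_{k,l})\,\nabla_\theta\varphi(x_{k,l},\theta_i^k)\Big).
\]
Here $\varphi(x,\theta)=c\hat\varphi(x,z)$, the points $x_{k,l}$ are drawn independently from $\nu$, $f^{(n),k}$ is the network at step $k$, and $\exp$ is the exponential map of $D$.

We compare SGD with GD on a bounded time interval, in the manner of~\cite{MMN}. Let $k\Delta t\le T+1$; the constants below depend on $T$, but not on $n$, $P$, or $\Delta t$. The quantity $1+\max_i|c_i^k|$ grows by at most a factor $1+K\Delta t$ per step, so it stays bounded. On configurations with bounded weights, the vector field $\boldsymbol v$ of~\eqref{eq:gd} and the map~\eqref{eq:net} are bounded and Lipschitz for the norm $|\boldsymbol\theta|_n^2=n^{-1}\sum_i|\theta_i|^2$. Thus
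\[
 \boldsymbol\theta^{k+1}=\boldsymbol\theta^k+\Delta t\,\boldsymbol v(\boldsymbol\theta^k)+\Delta t\,\boldsymbol\zeta^k+O(\Delta t^2),
\]
where the $\boldsymbol\zeta^k$ are bounded martingale differences. The GD iterates $\boldsymbol\theta(k\Delta t)$ satisfy the same relation without $\boldsymbol\zeta^k$. Since $\EE|\Delta t\sum_{j<k}\boldsymbol\zeta^j|_n^2\le K\Delta t$, the discrete Gronwall lemma gives
\[
 \EE\|f^{(n),k}-f^{(n)}_{k\Delta t}\|^2\le K\,\EE|\boldsymbol\theta^k-\boldsymbol\theta(k\Delta t)|_n^2\le K\Delta t .
\]
If $\muin$ is trainable and $\ell_*=0$, we first choose $T$ so that $\ell_T$ is small. By the LLN and bounded convergence, $\EE\ell_T^{(n)}$ is then small for large $n$. Choosing $\Delta t$ last, we obtain:

\begin{proposition}[Generic trainability by SGD]
Under the conditions of this section, suppose that $\ell_*=0$ and that $\muin$ belongs to the generic set of Proposition~\ref{th:main}. For every $\epsilon>0$ there are $T$, $n_0$, and $\Delta t_0>0$ such that
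\[
 \EE\|f^{(n),\lceil T/\Delta t\rceil}-f\|^2\le\epsilon\qquad\text{for all }n\ge n_0,\ \Delta t\le\Delta t_0,\ P\ge1 .
\]
\end{proposition}

\section{Illustrative example: the 3-spin model with Gaussian initial weights}\label{sec:example}

The open set in Proposition~\ref{th:sob} contains explicit distributions. Let Assumption~\ref{as:sob} hold, with $\hat D$ connected and $\int f\,dz=0$. Under $\muin$, let $c$ be a centered Gaussian of variance $\varsigma^2\ge1$, and let $z$ be independent and uniformly distributed. We check that the loss falls below $\epsilon_0$ when $\varsigma$ is large. For this we linearize the initial stage of training, as in the lazy regime of~\cite{COB}.

Since $f_0=0$, we have $\|r_t\|\le\|f\|$ for all $t$ and $\varsigma$. Fix $\tau_0$ and consider the rescaled times $\tau=\varsigma^2t\le\tau_0$. By~\eqref{eq:char},
\[
 |C_t-c|\le K\varsigma^{-2},\qquad|Z_t-z|\le K(1+|c|)\varsigma^{-2},
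\]
with $K$ independent of $\varsigma$. The residual obeys $\partial_\tau r=-M_\tau r$, where
\[
 M_\tau=\varsigma^{-2}\int\big(\phi(Z_t)\otimes\phi(Z_t)+C_t^2\,\nabla\phi(Z_t)\nabla\phi(Z_t)^*\big)\,d\muin .
\]
The bounds above show that $M_\tau=M+O(\varsigma^{-1})$ in operator norm, with $M=\int\nabla\phi\,\nabla\phi^*d\hat\mu_{\rm in}$. By Duhamel's formula, the residual at $\tau=\tau_0$ tends to $-e^{-\tau_0M}f$ as $\varsigma\to\infty$.

Now $\<h,Mh\>=\int|\nabla\Phi(ph)|^2d\hat\mu_{\rm in}$, so the kernel of $M$ is spanned by $1/p$. The target is orthogonal to it, because $\<f,1/p\>=\int f\,dz=0$. By the spectral theorem, $e^{-\tau_0M}f\to0$ as $\tau_0\to\infty$. Choosing first $\tau_0$ and then $\varsigma$ large, we obtain $\muin\in\cG_{\epsilon_0}$.

The test function of~\cite{RV} is, up to normalization, the 3-spin energy
\[
 f_a(x)=\sum_{i,j,k=1}^{d+1}a_{ijk}\,x_ix_jx_k,\qquad x\in\mathbb S^d,
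\]
with independent standard Gaussian coefficients. It is odd, so its mean is zero. Take the Mat\'ern unit $\Phi=(1-\Delta)^{-s/2}$. The restrictions of cubic forms to the sphere are the sums of spherical harmonics of degrees $1$ and $3$, and $\Phi$ maps this space onto itself. Hence $g_a=\Phi^{-1}f_a$ is linear in $a$ and ranges over all cubic forms, so that $(a,z)\mapsto g_a(z)$ is a submersion. By the parametric transversality theorem \cite[Ch.~3]{Hirsch}, $0$ is a regular value of $g_a$ for almost every $a$. Assumption~\ref{as:sob} thus holds almost surely, and we conclude:

\begin{proposition}[Gaussian initialization]
Let Assumption~\ref{as:sob} hold, with $\hat D$ connected and $\int f\,dz=0$. There is $\varsigma_0$ such that, for every fixed $\varsigma\ge\varsigma_0$, the conclusions of Proposition~\ref{th:sob} hold for independent weights $N(0,\varsigma^2)$ and uniform features. This applies to almost every realization of the 3-spin model on $\mathbb S^d$, learned with a Mat\'ern unit of order $s>d/2+2$, in every dimension $d$.
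\end{proposition}

\section{Concluding remarks}\label{sec:conclu}

The conditional theorems of~\cite{RV,CB} rest on the fact that $\mu_t$ has some mass wherever it is needed. The convergence hypothesis serves to give this mass unlimited time to act. Our argument gives each group of particles only a finite window. During that window either the group dissipates an amount of loss much larger than its mass, or the potential moves, which also dissipates loss. A long enough sequence of windows exhausts the initial loss while using almost no mass, and topological degree shows that all the groups can be placed at time zero.

The steering is not constructive, and the time in Proposition~\ref{th:eps} is exponential in the inverse accuracy. We have not determined whether a polynomial time is possible, nor which explicit distributions beyond those of Sec.~\ref{sec:example} are trainable. For the exact loss, the gap between~\eqref{eq:intro3} and the rate predicted in~\cite{RV} also remains.

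\appendix

\section{Well-posedness and continuity of the flow}

We prove Proposition~\ref{th:wp}. Fix $T,E>0$ and set $R_0=\sqrt{2\beta E}$. For a continuous path $r:[0,T]\to\cH$ with $\|r_t\|\le R_0$, let $\Theta^r=(C^r,Z^r)$ solve~\eqref{eq:char} with $\hat V_t=\<r_t,\phi(\cdot)\>$. The bounds $|\dot C^r|\le BR_0$ and $|\dot Z^r|\le BR_0|C^r|$ give existence on $[0,T]$ and the first inequality in~\eqref{eq:lip}. On the region visited from $\{|c|\le b\}$, the vector field is Lipschitz in $(\theta,r)$ with a constant of order $1+b$. Gronwall's lemma gives
\[
 |\Theta_t^r(\theta)-\Theta^{r'}_t(\theta')|\le e^{K(1+b)}\Big(|\theta-\theta'|+\int_0^t\|r_u-r'_u\|\,du\Big),
\]
which contains the second inequality in~\eqref{eq:lip}. After enlarging $K$, the map $F_t^\mu(r)=\int C^r_t\phi(Z_t^r)\,d\mu$ therefore satisfies
\begin{equation}\label{eq:volterra}
 \|F_t^\mu(r)-F_t^\mu(r')\|\le K_\mu\int_0^t\|r_u-r'_u\|\,du,\qquad K_\mu=\int e^{K(1+|c|)}d\mu<\infty .
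\end{equation}

Let $\Pi$ be the projection onto the ball of radius $R_0$ in $\cH$. By~\eqref{eq:volterra} and Picard iteration, the equation $r_t=\Pi\nabla\cL[F_t^{\mu_0}(r)]$ has a unique continuous solution. For $f_t=F_t^{\mu_0}(r)$ we have $\nabla\cL[f_t]=a_tr_t$ with a scalar $a_t\ge1$, so that $\dot\ell_t=-a_t\int|\dot\Theta_t^r|^2d\mu_0\le0$. If $\ell_0\le E$, then $\|\nabla\cL[f_t]\|\le R_0$ and the projection is inactive. This proves existence. Conversely, the loss decreases along any solution of \eqref{eq:char}--\eqref{eq:field}, which must therefore solve the projected equation. This proves uniqueness.

Now let $\mu_0^k\to\mu_0$ in $\cP$. The initial losses and the constants $K_{\mu_0^k}$ are bounded, and~\eqref{eq:volterra} gives
\[
 \|f^k_t-f_t\|\le\|F_t^{\mu_0^k}(r)-F_t^{\mu_0}(r)\|+\beta K_{\mu_0^k}\int_0^t\|f_u^k-f_u\|\,du .
\]
By Skorokhod's theorem there are random variables $\theta^k\to\theta$, converging almost surely, with laws $\mu_0^k$ and $\mu_0$. The supremum over $t\le T$ of the distance between the values of $C_t^r\phi(Z_t^r)$ at $\theta^k$ and at $\theta$ tends to zero almost surely, and has a bounded second moment. The first term on the right thus tends to zero uniformly in $t$, and Gronwall's lemma gives $f_t^k\to f_t$ uniformly on $[0,T]$. The convergence of the characteristics follows from the estimate above. So does that of $\mu^k_t$ in $\cP$, since $|C_t|\le|c|+BR_0T$ makes the exponential moments uniformly integrable. For the quadratic loss, changing the target by $h\in\cH$ only adds $K_{\mu_0^k}T\|h\|$ to the right hand side of the last display, which proves the joint continuity.

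\begin{thebibliography}{CCCF26}

\bibitem[BBG24]{BBG} S.~Banerjee, K.~Balasubramanian, and P.~Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. arXiv:2409.08469, 2024.

\bibitem[CB18]{CB} L.~Chizat and F.~Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. In \emph{Advances in Neural Information Processing Systems} 31, 2018.

\bibitem[CCCF26]{CCCF} L.~Chizat, M.~Colombo, R.~Colombo, and X.~Fern\'andez-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.

\bibitem[COB19]{COB} L.~Chizat, E.~Oyallon, and F.~Bach. On lazy training in differentiable programming. In \emph{Advances in Neural Information Processing Systems} 32, 2019.

\bibitem[CRBV20]{CRBV} Z.~Chen, G.~M. Rotskoff, J.~Bruna, and E.~Vanden-Eijnden. A dynamical central limit theorem for shallow neural networks. In \emph{Advances in Neural Information Processing Systems} 33, 2020. arXiv:2008.09623.

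\bibitem[GB26]{GB} M.~Glasgow and J.~Bruna. Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010, 2026.

\bibitem[Hir76]{Hirsch} M.~W. Hirsch. \emph{Differential Topology}. Springer, 1976.

\bibitem[LR26]{LR} Z.~Lin and P.~Rigollet. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008, 2026.

\bibitem[MMN18]{MMN} S.~Mei, A.~Montanari, and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{Proc. Natl. Acad. Sci. USA}, 115(33):E7665--E7671, 2018.

\bibitem[NP20]{NP} P.-M. Nguyen and H.~T. Pham. A rigorous framework for the mean field limit of multilayer neural networks. arXiv:2001.11443, 2020.

\bibitem[OS19]{OS} S.~Oymak and M.~Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? In \emph{International Conference on Machine Learning}, 2019.

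\bibitem[PPP26]{PPP} R.~Petit, C.~Poon, and G.~Peyr\'e. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.

\bibitem[RV18]{RV} G.~M. Rotskoff and E.~Vanden-Eijnden. Trainability and accuracy of neural networks: An interacting particle system approach. arXiv:1805.00915, 2018.

\bibitem[SS20]{SS} J.~Sirignano and K.~Spiliopoulos. Mean field analysis of neural networks: A law of large numbers. \emph{SIAM J. Appl. Math.}, 80(2):725--752, 2020.

\bibitem[Woj20]{W} S.~Wojtowytsch. On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. arXiv:2005.13530, 2020.

\end{thebibliography}

\end{document}
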